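# Phase Retrieval by Iterative Projections: A Sharp Threshold for Trapping

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative projection algorithm for phase retrieval can be run indefinitely on a fixed data set by drawing one measurement at random per step. We ask when it can be trapped forever. For a signal in $\mathbb R^N$ and $M$ Gaussian measurements, the answer changes sharply at $M=N+\sqrt{2N/\log_2N}$. Above this threshold, the algorithm converges to the signal almost surely from every starting point. Below it, there is a ball of starting points from which no ordering of the measurements leads to the signal, although $N+1$ measurements already determine it. The threshold is the point where the best false sign pattern is balanced by the worst-conditioned square subsystem.**

## I. Introduction

Let $x^*\in\mathbb R^N$ be an unknown nonzero signal, observed through
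$$y_i=|a_i^Tx^*|,\qquad i=1,\dots,M,\tag{1}$$
where the $a_i$ are independent isotropic Gaussian vectors. The goal is to find $\pm x^*$.

Li, Gu and Lu [1] and Wei [2] proposed to project repeatedly onto the solution set of one equation in (1). The analysis in [1] uses each measurement once and describes the dynamics by two ODEs. With reused measurements, Jeong and Güntürk [3] and Tan and Vershynin [4] proved linear convergence from a good initial point when $M\ge CN$. Tan and Vershynin [5] later allowed an arbitrary initial point, using order $N\log N$ fresh measurements. On the other hand, (1) determines $\pm x^*$ as soon as $M\geq N+1$ [6].

With reuse, the iterates form a Markov chain driven by finitely many maps. Such a chain can have absorbing regions, which the single-pass model cannot show. We determine when they exist: they disappear at $M-N\sim\sqrt{2N/\log_2N}$ (Proposition 2). In particular, the unmodified algorithm is globally convergent with $N+o(\sqrt N)$ measurements.

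The proof draws on several earlier ideas.

- Very accurate false sign patterns come from a second-moment argument of the kind used for Gaussian discrepancy by Turner, Meka and Rigollet [7].
- The worst square submatrix has condition number roughly equal to the number of such submatrices. Shmalo [8] established this when $M/N$ tends to a constant greater than one.
- Meshulam [9] showed that orbits of projections onto finitely many affine subspaces are bounded; see [10], [11] for displacement estimates. We need the exact exponential order of this bound for Gaussian hyperplanes, and obtain it by refining a determinant argument in the style of Meany [12].

Section II describes the algorithm and reduces convergence to a question about closed sets. Section III establishes the threshold. Our results concern real, noiseless data and eventual convergence. They give no useful bound on the waiting time.

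## II. Iterative Projections with Reused Measurements

From a starting point $x_0$, the algorithm of [1] selects a row $i=i_k$ and sets
$$x_k=x_{k-1}+\frac{y_i\operatorname{sgn}(a_i^Tx_{k-1})-a_i^Tx_{k-1}}{\|a_i\|^2}\,a_i,\tag{2}$$
with $\operatorname{sgn}0=1$. In the *randomized* algorithm, the $i_k$ are independent and uniform. As observed in [1],
$$\|x_k\|^2-\|x_{k-1}\|^2=\frac{y_i^2-(a_i^Tx_{k-1})^2}{\|a_i\|^2}.\tag{3}$$
We write $A$ for the matrix with rows $a_i^T$, and $A_I$ for its restriction to a set $I$ of rows.

Call a nonempty closed set $K\subset\mathbb R^N$ a *closed class* if, for every $x\in K$ and every $i$, it contains a point of $\{x':|a_i^Tx'|=y_i\}$ nearest to $x$.

**Proposition 1.** Suppose that $A$ has rank $N$, all $y_i>0$, and every closed class contains $x^*$ or $-x^*$. Then, from every $x_0$, the randomized algorithm converges almost surely to $x^*$ or $-x^*$.

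*Proof:* By (3), $\mathbb E\|x_k\|^2\le(1-c)\mathbb E\|x_{k-1}\|^2+C$, with $c,C>0$ depending on the data. By Fatou's lemma, the set $K$ of limit points is almost surely nonempty.

Almost surely, for every rational ball visited infinitely often and every $i$, infinitely many visits are followed by row $i$. Passing to a subsequence with constant sign shows that $K$ is a closed class. It therefore contains a solution. Once the distance to that solution is below $\min_iy_i/\|a_i\|$, it never increases. ∎

## III. The Trapping Threshold in the Large Systems Limit

### A. The Threshold

Put $m_*=\sqrt{2N/\log_2N}$.

**Proposition 2.** Fix $\varepsilon\in(0,1)$. The following statements hold with probability tending to one over the measurements as $N\to\infty$.

(a) If $M\le N+(1-\varepsilon)m_*$, there is a point $z\perp x^*$ such that, for every sequence of rows,
$$\|x_0-z\|\le N^{-4}\|x^*\|\quad\Longrightarrow\quad\sup_k\|x_k-z\|\le2N^{-4}\|x^*\|.$$

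(b) If $M\ge N+(1+\varepsilon)m_*$, then from every $x_0$ the randomized algorithm converges almost surely to $x^*$ or $-x^*$.

*Remark 1:* Let $m=M-N$. The best false choice of signs leaves a residual of about $2^{-N/m}$. Solving a badly conditioned square subsystem magnifies this residual by about $\binom Mm=N^{(1/2+o(1))m}$. The two factors balance at $m=m_*$. For (a), we must show that no order of projections magnifies it much more. For (b), we must turn the magnification into a route to the signal.

By scaling and rotation, assume that $a_i\sim\mathcal N(0,\mathrm{Id}/N)$ and $x^*=(\sqrt N,0,\dots,0)$. Then $A=[u/\sqrt N,\ A']$, where $u=Ax^*$ is standard Gaussian and independent of $A'$. Realize $\ker A'^T$ as the row space of an $(m+1)\times M$ standard Gaussian matrix $\Gamma$, independent of $u$. Let $\sigma^*=\operatorname{sgn}u$.

For a sign vector $\sigma$, write $\sigma y$ for the entrywise product and put $r_i(x)=\sigma_iy_i-a_i^Tx$. Projecting $x$ onto $\{r_i=0\}$ changes $\|x-z\|^2$ by
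$$-r_i(x)\big(r_i(x)-2r_i(z)\big)/\|a_i\|^2.\tag{4}$$

Throughout, $N$ is large, $c$ and $C$ are positive constants, and $\lesssim$ hides a power of $\ln N$. "With high probability" (w.h.p.) means with probability tending to one.

We repeatedly use the following fact. For $k\le n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [13]. In particular, w.h.p. $\|A\|\le3$ and all $\|a_i\|=1+o(1)$. Almost surely, any $N$ rows are linearly independent.

### B. Traps Below the Threshold

Removing rows preserves statement (a), so in this subsection $m=\lfloor(1-\varepsilon)m_*\rfloor$.

**Lemma 1.** W.h.p. there are $\sigma$ and $z\perp x^*$ with $\|r(z)\|\le N^{-m/(2-2\varepsilon)}$.

*Proof:* Let $\eta=2^{-(1-\varepsilon)N/m}\le N^{-m/(2-2\varepsilon)}$. Condition on a typical $y$, so that $\|y\|^2\sim N$, $\sum y_i^4\le CN$ and $\min y_i\ge N^{-2}$. Each $\sigma$ satisfies $\|\Gamma(\sigma y)\|\le\eta$ with the same probability $p=\eta^{m+1}e^{-O(m\ln N)}$. Thus $2^Mp\to\infty$.

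For $\sigma'\ne\pm\sigma$, put $q=\langle\sigma y,\sigma'y\rangle/\|y\|^2$. Then $1-q^2\ge N^{-6}$. Bounding the joint density by its maximum shows that both events occur with probability at most
$$(1+o(1))p^2(1-q^2)^{-(m+1)/2}.$$
For uniform $\sigma'$, Hoeffding's inequality gives $\mathbb P(|q|>t)\le2e^{-cNt^2}$. Splitting at $|q|=1/2$, the average of the last factor is at most
$$\mathbb Ee^{(m+1)q^2}+N^{3m+3}e^{-cN}=1+o(1).$$
Chebyshev's inequality now gives a suitable $\sigma$. Since $\Gamma\Gamma^T\succeq\mathrm{Id}$ w.h.p., $\sigma y$ lies within $\eta$ of the range of $A'$. ∎

A *run* is a sequence $e_0,\dots,e_T$ in which each term is the projection of its predecessor onto some $a_i^\perp$. Its *energy* $E=\|e_0\|^2-\|e_T\|^2$ is the sum of its squared step lengths. Let $I$ be the set of rows it uses, and let $\Pi_I$ project onto their span. Then $\|\Pi_Ie_t\|$ is nonincreasing, and the run has diameter at most $2\|\Pi_Ie_0\|$.

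Order the rows by first use. Let $I_j$ be the first $j$ of them, and put $\Pi_j=\Pi_{I_j}$ and $q_j=\|\Pi_je_0\|^2$. Let $h_j$ be the distance of the normalized $j$th row from the span of $I_{j-1}$. The $j$th Gram–Schmidt coordinate does not change before that row is used, so its size is at most $(\sqrt E+\sqrt{q_{j-1}})/h_j$. Hence
$$\sqrt{q_j}\le\big(2\sqrt{q_{j-1}}+\sqrt E\big)/h_j.\tag{5}$$

Iterating (5) loses a factor exponential in $N$, which is too much. We use it only for the last $d_0=\lceil m/\ln N\rceil$ rows, and treat the others by the next lemma.

**Lemma 2.** W.h.p. every run with $|I|\le N-d_0$ satisfies $\|\Pi_Ie_0\|^2\le\exp(N^{0.43})E$.

*Proof:* Put $\Theta=\exp(4\ln^2N)$. A row lies within $t$ of the span of fewer than $N-d_0$ given other rows with probability at most $(t\sqrt N)^{d_0}$. A union bound over at most $e^{2m\ln N}$ maximal choices gives $h_j\ge1/\Theta$ for all lists of at most $N-d_0$ rows.

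*Step 1: bad stretches are rare.* For a position $n$ in such a list, set
$$d=N-n,\qquad L=\lceil d^{0.29}\rceil,\qquad s=\lceil d^{0.6}\rceil,\qquad\theta=d^{0.35}/\sqrt N.$$
A *stretch* is an interval $(k,n]$ of at most $L$ positions. Let $B$ be the matrix of its rows. Call a vector *$j$-thin* if it lies in the span of $I_j$ and is orthogonal to all but at most $2s$ rows of $I_j$. The stretch is *good* if:

1. $\|Be\|\ge\frac12\sqrt{d/N}\,\|e\|$ on the range of $\Pi_n-\Pi_k$;
2. $\|Be\|\le\theta\|e\|$ for every $k$-thin $e$;
3. for $k<j\le n$, the $j$th row $a$ satisfies $|a^Te|\le\theta\|e\|$ for every $(j-1)$-thin $e$.

Empty stretches are good. For each $j$, the thin vectors form at most $N^{2s}$ subspaces of dimension at most $2s$. So, given the first $k$ rows of a fixed list, the stretch is bad with probability at most $\exp(-cd^{0.7})$.

Consider families of disjoint stretches with $d\in[D,2D)$, where $D\geq d_0$. Such a family is specified by the set of the first $(N-3D)_+$ rows, the order of at most $2D$ further rows, and the endpoints of the stretches. There are at most $\exp(CD\ln^2N)$ choices. By successive conditioning and a union bound, w.h.p. no list has more than $D^{0.3}\ln^3N$ disjoint bad stretches in this range.

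Let $b(I)$ be the largest number of disjoint bad stretches in any ordering of $I$. It is nondecreasing in $I$. Summing over dyadic $D$ gives $b(I)\le N^{0.31}$.

*Step 2: induction.* We prove by induction on $n=|I|$ that
$$q_n\le W(I)E,\qquad W(I)=\Theta^{3b(I)+3}\exp\Big(\sum_{j\le n}(N-j)^{-0.58}\Big).$$
This suffices, since $W(I)\le\exp(N^{0.43})$. Write $W=W(I)$, and let $e_{t_j}$ be the point just before the first use of the $j$th row. The induction hypothesis applies to every subrun of $[0,t_n]$.

Let $j<n$ and $t\le t_{j+1}$. If $j>s$, grow an interval around $t$, inside $[0,t_{j+1}]$, until it uses a set $I'$ of exactly $j-s$ rows. Then
$$\|\Pi_{I'}e_t\|^2\le e^{-d^{0.02}/2}WE\le N^{-20}WE.$$
So $\Pi_je_t$ is within $N^{-10}\sqrt{WE}$ of a vector in the span of $I_j$ that is orthogonal to all but $s$ of its rows. This is trivial if $j\le s$.

Let $(k,n]$ be a nonempty good stretch and put $t=t_{k+1}$. Split $E=E_0+E_1$ into the energy before and after time $t$. For $k<j\le n$, the vector
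$$e_{t_j}-e_t=\Pi_{j-1}e_{t_j}-\Pi_{j-1}e_t$$
has norm at most $2\sqrt{WE_1}$, and is within $2N^{-10}\sqrt{WE}$ of a $(j-1)$-thin vector. Conditions 3 and 2 therefore give
$$\|Be_t\|^2\le CL\big(E+\theta^2WE_1+N^{-20}WE\big),$$
$$\|B\Pi_ke_t\|^2\le C\big(\theta^2q_k+N^{-20}WE\big).$$
Now $q_n-q_k=\|(\Pi_n-\Pi_k)e_t\|^2$. Condition 1 and $W\ge\Theta^3$ yield
$$q_n\le(1+Cd^{-0.3})q_k+Cd^{-0.01}WE_1+WE/N.\tag{6}$$

Suppose first that $(k,n]$ is good for $k=(n-L)_+$. Then $q_k\le\exp(-d^{-0.29}/2)WE_0$, and (6) gives $q_n\le WE$.

Otherwise, there is $k$ such that $(k,n]$ is good and $(k-1,n]$ is bad. Then $b(I)\ge b(I_{k-1})+1$, so $q_{k-1}\le\Theta^{-3}WE$. By (5), $q_k\le C\Theta^{-1}WE$. This finishes the induction, directly if $k=n$ and by (6) otherwise. ∎

**Lemma 3.** Fix $\delta>0$. W.h.p., for all $\sigma$ and $z$, every sequence of projections onto the hyperplanes $\{r_i=0\}$ satisfies
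$$\sup_k\|x_k-z\|\le\|x_0-z\|+N^{(1/2+\delta)m}\|r(z)\|.$$

*Proof:* Normalize the rows. Let $\operatorname{vol}(I)=\det(A_IA_I^T)^{1/2}$, and let $v_*$ be its maximum over $|I|=N-d_0$. Put $\nu(I)=v_*/\operatorname{vol}(I)$ for $N-d_0<|I|\le N$, and $\nu(I)=1$ for smaller sets. Then $\nu$ is nondecreasing. By Lemma 2 and (5), every run with $|I|\le N$ satisfies
$$\|\Pi_Ie_0\|\le e^{Cm}\nu(I)\sqrt E.\tag{7}$$

*Step 1: volumes.* We claim that w.h.p., for all chains $J_0\supset J_1\supset J_2$ of sizes $N,N-1,N-2$,
$$\nu(J_0)\nu(J_1)\nu(J_2)\le N^{(1+\delta)m/2}.\tag{8}$$
For a fixed list, the distances $H_d=h_{N+1-d}$ are independent, with $H_d^2\sim\mathrm{Beta}(d/2,(N-d)/2)$. The Beta moment formula gives $\mathbb EH_d^q\,\mathbb EH_d^{-q}\le e^{Cq^2/d}$ for $0\le q\le d/2$. Take $q=\ln N$. Markov's inequality and a union bound show that all sets of size $N-d_0$ have volumes within a factor $e^{Cm}$ of each other.

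Order $J_0$ compatibly with the chain. The left side of (8) is then at most
$$e^{Cm}\prod_{d\le d_0}H_d^{-\min(d,3)}.$$
For fixed $\alpha\in(0,1)$, the product has $\alpha$th moment at most $(C_\alpha N^{3/2})^{d_0}=e^{O(m)}$. There are $N^{(1/2+o(1))m}$ chains. Taking $\alpha$ close to one proves (8).

*Step 2: displacement in a phase.* Move the origin to $z$ and put $\eta=\|r(z)\|$. Let $z_I$ be the least-norm point on the hyperplanes in $I$. A piece of trajectory using only these hyperplanes becomes a run after subtracting $z_I$.

Cut the trajectory into phases, each ending as soon as it has used $N$ distinct rows. Fix a phase. Let $J_0$ be its rows, $J_1$ the rows used before its last step, and $E$ its energy. Let $J_2$ maximize $\nu$ among the subsets of $J_1$ of size $N-2$. Let $s_1\le s_2$ be the two smallest singular values of $A_{J_1}$. Principal minors of inverse Gram matrices are squared ratios of volumes, so
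$$\|z_{J_0}\|\le2\eta\sqrt N\,\nu(J_0),\qquad(s_1s_2)^{-1}\le N\nu(J_1).\tag{9}$$

Consider the run $e_t=x_t-z_{J_1}$ preceding the last step. Between any time $t$ and an adjacent use of a row $i\in J_1$, that row is not used. By (7),
$$|a_i^Te_t|\le e^{Cm}\nu(J_2)\sqrt E.$$
Let $\zeta_t$ be the coordinate of $e_t$ along the right singular vector for $s_1$. The rest of $\Pi_{J_1}e_t$ has norm at most $\varrho=e^{Cm}\nu(J_2)\sqrt E/s_2$, and we may assume $\varrho\ge\sqrt E$.

It follows that $|\zeta_t^2-\zeta_0^2|\le2\varrho^2$ and $|\zeta_{t+1}-\zeta_t|\le\varrho$. If $|\zeta_0|>3\varrho$, then $\zeta_t$ cannot change sign. In either case $|\zeta_t-\zeta_0|\le7\varrho$, so the run has displacement at most $9\varrho$.

*Step 3: growth in a phase.* Since $\|z_{J_1}\|\le2\eta/s_1$, the phase changes $\|x\|^2$ by at most
$$4\eta\big(9\varrho/s_1+\sqrt E\big)-E\le e^{Cm}\eta\,\nu(J_1)\nu(J_2)\sqrt E-E.$$
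If the norm increases, then $\sqrt E\le e^{Cm}\eta\,\nu(J_1)\nu(J_2)$. By (7)–(9), such a phase starts at norm at most $R=\frac13N^{(1/2+\delta)m}\eta$.

Within any phase, complete or not, the norm grows by at most $2\max_{J_0}\|z_{J_0}\|\le R$. So it never exceeds $\|x_0\|+3R$. ∎

*Proof of Proposition 2(a):* Take $\sigma,z$ from Lemma 1 and $\delta=\varepsilon/4$. Starting within $N^{-3.5}$ of $z$, the linear iteration of Lemma 3 stays within $2N^{-3.5}$ of $z$. Since $\min y_i\ge N^{-2}$, we have $\operatorname{sgn}(Ax)=\sigma$ on this ball. The linear iteration therefore coincides with (2). ∎

### C. Typical Instances Above the Threshold

By Proposition 1, it remains to show that every closed class contains $x^*$ or $-x^*$. A closed class remains one when rows are removed. Keep the first $N+\lceil(1+\varepsilon)m_*\rceil$ rows, and discard the $O(N^{0.49})$ with $y_i<N^{-0.51}$. From now on,
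$$m=(1+\varepsilon+o(1))m_*,\qquad N^{-0.51}\le y_i\lesssim1.$$
Conditionally on $u$, the matrix $A'$ is still Gaussian. We define $\Gamma$ for the retained rows.

Call a row *light* if $y_i\le N^{-0.03}$, and *heavy* otherwise. The set $S$ of light rows has size $O(N^{0.97})$. The *helpers* are the rows with $y_i\in[N^{-0.25},2N^{-0.25}]$, and there are at least $cN^{0.75}$ of them. Using only $u$, choose:

- a partition of the heavy rows into halves $\mathcal H_1,\mathcal H_2$;
- disjoint sets of heavy rows $U,P_1,P_2,P_3$, with $|U|=\lceil N^{0.98}\rceil$ and $|P_a|=\lfloor N/4\rfloor$;
- one row $\ell$ with $y_\ell\in[N^{-0.1},2N^{-0.1}]$.

Put $G=AA^T$. The following hold w.h.p.

**(G1)** For all $T$, $\|G_{TT}-\mathrm{Id}\|\lesssim\sqrt{|T|/N}$. Both matrices $A_{S\cup\mathcal H_b}$ have least singular value at least $1/4$.

**(G2)** The projection of each coordinate vector onto $\ker A^T$ has norm $N^{-1/4}$, up to logarithmic factors.

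**(G3)** For each $j$ there is $f_j$ with $a_j^Tf_j=1$, $\|f_j\|\lesssim N^{0.05}$, and $|a_i^Tf_j|\lesssim N^{-0.55}$ for $i\ne j$.

**(G4)** Let $b_i\in\mathbb R^2$ list the $i$th coordinates of any orthonormal pair in $\ker A^T$. For every unit $e\in\mathbb R^2$, a fraction at least $c$ of the heavy rows, and of the helpers, satisfies $\|\sqrt Nb_i-e\|\le0.01$.

**(G5)** Let $J\subset P_a$ have size $m$, and let $e$ be a unit vector in the span of $S\cup J$ that is orthogonal to the rows of $S$. For either sign, at least $c|U|$ rows $i\in U$ satisfy both $\sqrt Na_i^Te\in[1,2]$ and $\pm\sqrt Na_i^Ta_\ell\in[1,2]$.

Property (G1) follows from the singular value bounds and a union bound. Property (G2) holds because $\ker A^T$ is a uniform $m$-dimensional subspace of $u^\perp$.

For (G3), work before discarding rows, and put $\lambda=N^{-0.2}$ and $R=\lambda(G+\lambda)^{-1}$. By interlacing and the singular value bounds, $G$ has at most $CtN$ eigenvalues below $t^2$ for $t\ge N^{-0.1}$. Hence $\operatorname{tr}R\le CN^{0.9}$. Orthogonal invariance and $R^2\preceq R$ give $R_{jj}\lesssim N^{-0.1}$ and $|R_{ij}|\lesssim N^{-0.55}$. Take
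$$f_j=\frac{A^TR_{\cdot j}}{\lambda(1-R_{jj})}.$$
Then $Af_j=(\mathrm{Id}-R)_{\cdot j}/(1-R_{jj})$ and $\|f_j\|^2\le2R_{jj}/\lambda$.

For (G4) and (G5), use the Vapnik–Chervonenkis inequality [14]. Given $n\ge N^{0.7}$ independent standard Gaussian vectors in $\mathbb R^{m+1}$, the empirical measures of all intersections of four half-spaces are accurate to any fixed tolerance, except with probability $e^{-cn}$.

Applying this to the columns of $\Gamma$ gives (G4), since $\|\Gamma\Gamma^T/N-\mathrm{Id}\|=o(1)$. For (G5), condition on the rows outside $U$. Given $J$, the vectors $e$ and $a_\ell$ lie in a fixed $(m+1)$-dimensional space, and there are only $e^{O(m\ln N)}$ sets $J$. The first column of $A$ contributes $\lesssim\|u_{S\cup J}\|/\sqrt N=o(1)$ to the two scaled inner products.

One more property is needed. It is the only place where $m>m_*$ matters.

**Lemma 4.** W.h.p., for every $\sigma\ne\pm\sigma^*$, there is a set $J$ of $m$ rows in some $P_a$ such that the solution of $r_{J^c}(x)=0$ has $\|r_J(x)\|\ge1$.

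*Proof:* Condition on $u$ and fix $P=P_a$. For each $m$-set $J\subset P$, let $\xi_J$ be a unit normal to the columns $\Gamma_J$. Put
$$\gamma=\Gamma u,\qquad\eta=N^{-m/(2+2\varepsilon)},\qquad p=\frac{2\eta}{\sqrt{2\pi}\|u\|},\qquad Z=p\binom{|P|}m.$$
Then $Z$ grows faster than any power of $N$. Define
$$\Sigma=\sum_J\mathbf 1\{|\xi_J^T\gamma|\le\eta\}\,\xi_J\xi_J^T.$$
Conditioning on $\Gamma_J$ gives $\mathbb E\operatorname{tr}\Sigma=(1+o(1))Z$.

Given $\Gamma_{J\cup J'}$, both indicators equal one with probability at most $(1+o(1))p^2/\sqrt{1-q^2}$, where $q=\xi_J^T\xi_{J'}$. If $k=|J\setminus J'|\geq1$, then $q^2\sim\mathrm{Beta}(1/2,k/2)$. So $\mathbb E[q^2/\sqrt{1-q^2}]$ is bounded for $k\ge2$, and is asymptotic to $1/k$.

For a uniform pair, $\mathbb E|J\cap J'|=m^2/|P|\to0$. Thus $k=m$ with probability $1-o(1)$, and $k<m/2$ with probability $o(1/m)$. The pairs with $k\le1$ contribute at most $N^2Z$ to $\mathbb E\operatorname{tr}\Sigma^2$. Therefore $\mathbb E\operatorname{tr}\Sigma^2\le(1+o(1))Z^2/m$, and
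$$\mathbb E\Big\|\Sigma-\frac Z{m+1}\mathrm{Id}\Big\|_F^2=o(Z^2/m).$$
W.h.p., then, $\operatorname{tr}\Sigma\le NZ$, and the eigenvectors with eigenvalues at least $Z/(2m+2)$ span a space $\mathcal V$ of dimension $(1-o(1))m$.

Suppose that $\sigma\sigma^*$ is nonconstant outside $P$. Given $\Gamma_P$ and $\gamma$, which determine $\mathcal V$, the vector $\gamma_\sigma=\Gamma(\sigma y)$ is Gaussian with covariance at least $(\min y_i)^2\mathrm{Id}$. Its projection onto $\mathcal V$ has norm below $N^4\eta$ with probability at most
$$(N^5\eta)^{\dim\mathcal V}=2^{-(1+\varepsilon-o(1))N}.$$
This permits a union bound over $\sigma$. Every $\sigma\ne\pm\sigma^*$ is covered by one of the three choices of $P$.

Evaluating $\gamma_\sigma^T\Sigma\gamma_\sigma$ now gives a set $J$ with $|\xi_J^T\gamma|\le\eta$ and $|\xi_J^T\gamma_\sigma|\ge N^3\eta$. At the solution of $r_{J^c}=0$, we have $\Gamma r=\gamma_\sigma-t\gamma$ for some scalar $t$. Since $\xi_J^T\Gamma r=0$, it follows that $|t|\ge N^3$. Finally, $\|\gamma\|\ge1$, $\|\gamma_\sigma\|\le CN$ and $\|\Gamma\|\le2\sqrt N$, so $\|r\|\ge1$. ∎

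The rest of the proof is deterministic. Fix a closed class $K$.

### D. Moves Within a Closed Class

A *configuration* consists of equalities $r_i=0$ for $i\in I$, with specified signs, and slabs $|a_l^Tx|\le y_l$ for $l$ in a disjoint set $X$. Its violation is
$$V(x)=\Big(\sum_{i\in I}r_i(x)^2+\sum_{l\in X}\chi_l(x)^2\Big)^{1/2},\qquad\chi_l(x)=(|a_l^Tx|-y_l)_+.$$
Projection onto a violated slab is always a step of (2). Projection onto an equality is one only if the current sign agrees. The next lemma keeps the signs from changing.

**Lemma 5.** Let $x\in K$, $\|x-z\|\le D$ and $\|r_I(z)\|\le D$. Suppose that, for all $i\in I$,
$$y_i\ge DN^{-0.48},\qquad|r_i(x)|,\ |r_i(z)|\le N^{-0.005}y_i.$$
Then there is $x'\in K$, with $x'-x$ in the span of the rows $I\cup X$, such that $|r_i(x')|\le2|r_i(z)|$ on $I$ and $\chi_l(x')\le2\chi_l(z)$ on $X$.

*Proof:* Let $p=10^4$ and $\rho_i=r_i/y_i$ for $i\in I$. Among the points of $K$ in the stated affine space with $\|\rho\|_p\le1/2$, choose $x'$ nearest to $z$. The point $x$ qualifies, so $\|x'-z\|\le D$.

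Suppose first that $\|\rho\|_p\le1/4$. If a claimed inequality fails, the corresponding step decreases the distance to $z$, by (4). That step has length at most $2D$. By (G1), it changes every other $\rho_i$ by $\lesssim N^{-0.02}$. It therefore preserves $\|\rho\|_p\le1/2$, a contradiction.

It remains to exclude $\|\rho\|_p>1/4$. Put
$$\Psi=\sum_i\rho_i^p,\qquad g_i=\rho_i^{p-1}/y_i,\qquad T=\{i:|\rho_i|>2N^{-0.005}\}.$$
We have $\|r_I\|\le4D$ and $g^Tr_I=\Psi$. Hence $\|g\|\ge c/D$, $|T|\le4N^{0.97}$ and $\|g_{T^c}\|=o(\|g\|)$.

A step on $i\in T$ sets $\rho_i$ to zero and changes each other $\rho_l$ by $-r_iG_{li}/(G_{ii}y_l)$. Let $\Delta_i$ be the resulting change in $\Psi$. Expand by Taylor's formula and sum with the positive weights $G_{ii}g_i/r_i$:
$$\sum_{i\in T}\frac{G_{ii}g_i}{r_i}\Delta_i\le-\sum_{i\in T}G_{ii}g_i^2-p\sum_{i\in T}\sum_{l\ne i}g_iG_{il}g_l+\mathcal R,$$
$$\mathcal R\lesssim\frac1N\sum_{l\in I}\frac{\rho_l^{p-2}+N^{-1}}{y_l^2}.$$
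The first sum on the right is $(1+o(1))\|g\|^2$. The second is $o(\|g\|^2)$ by (G1). Since $\rho^{p-2}\le N^{0.99}\rho^{2p-2}+N^{-0.98}$,
$$\mathcal R\lesssim N^{-0.01}\|g\|^2+N^{-0.02}D^{-2}.$$
So some $i\in T$ has $\Delta_i<0$. As $|r_i(x')|>2|r_i(z)|$, this step also moves closer to $z$, a contradiction. ∎

Call a point *cold* for a configuration if it satisfies the light equalities exactly and has $V\le N^{-0.037}$.

Let $C_1$ be the polyhedron defined by the constraints on $S\cup\mathcal H_1$. Let $C_2$ be defined by the light equalities and the constraints on $\mathcal H_2$. By (G1),
$$\operatorname{dist}(x,C_b)\le4V(x),\qquad V(x)\le3\sum_{b=1}^2\operatorname{dist}(x,C_b).\tag{10}$$

**Lemma 6.** Let $x\in K$. In (a) and (b), assume that the rows involved are linearly independent.

(a) Suppose that $x$ satisfies the equalities $I$, and that $K$ contains the projection of $x$ onto $\{r_j=0\}$. If $\{r_{I\cup\{j\}}=0\}$ is within $N^{-0.03}$ of $x$, then the projection of $x$ onto it lies in $K$.

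(b) Suppose that a polyhedron defined by equalities and slabs is within $N^{-0.035}$ of $x$, and that $x$ satisfies its light equalities. Then the projection of $x$ onto it lies in $K$.

(c) If $x$ is cold, alternating projections between $C_1$ and $C_2$ stay in $K$ and have step lengths at most $8V(x)$. They converge to a nearest pair $x^{(1)},x^{(2)}\in K$, and $V(x^{(1)})\le24\min V$.

*Proof:* (a) Take the step on $j$. Then apply Lemma 5 with $D=N^{-0.03}$ and with $z$ the desired projection.

(b) Let $z$ be the projection. Then $x-z$ is a linear combination of equality rows plus $\sum w_ln_l$, where $w_l>0$ and the $n_l$ are outer normals of slabs tight at $z$.

Impose the heavy equalities one at a time by (a). Their signs agree because the distance to $z$ never increases. Each application of (a) changes only the coefficients of rows already imposed. So, at the current point $x'$,
$$\|x'-z\|^2=\sum_{l\text{ not imposed}}w_l\,n_l^T(x'-z).$$
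If $x'\ne z$, one of these slabs is violated on the side that is tight at $z$. Impose it as an equality by (a), and repeat.

(c) The first two steps have length at most $8V(x)$ by (10), and later lengths do not increase. So (b) applies throughout. Alternating projections between two closed convex sets in $\mathbb R^N$ converge to a nearest pair whenever one exists [15], as it does for polyhedra. The last bound follows from (10). ∎

### E. Reaching a Slightly Inconsistent Subsystem

Put $\kappa=N^{-0.04}$.

**Lemma 7.** Let $x\in K$ be cold with $V(x)=O(\kappa)$, and let $j\in X$. Move $j$ from $X$ to $I$. For some choice of signs, $K$ contains a cold point for the new configuration, with violation at most $C(V(x)+\kappa)$.

*Proof:* Let $x^+\in K$ be obtained by a step on $j$, and let $\sigma_j$ be the sign used. Then $|r_j(x)|\lesssim1$. By (G3), the point $z=x+r_j(x)f_j$ is within $D=N^{0.06}$ of $x^+$, and its new violation is at most $V(x)+\kappa$.

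Apply Lemma 5 to $x^+$ and $z$, temporarily treating the equalities with $y_i<N^{-0.4}$ as slabs. Its hypotheses hold because $x$ is cold, row $j$ is exact at both points, and the other residuals differ from those at $x$ by $\lesssim N^{-1/2}$.

The relaxed rows have $\sum y_i^2=O(N^{-0.2})$. Giving them their nearest signs, we obtain $x'\in K$ with violation at most $C(V(x)+\kappa)$.

It remains to make the light equalities exact. Impose them one at a time by Lemma 6(a), using whichever sign $K$ provides. Let $\Delta$ be the displacement from $x'$ so far, and let $Q$ be the set of light equalities still to be imposed.

By (G1), $\|A_Q\Delta\|\le\theta\|\Delta\|$ with $\theta\lesssim N^{-0.015}$. Choose $l\in Q$ with $|a_l^T\Delta|\le\theta\|\Delta\|/\sqrt{|Q|}$. The next move is orthogonal to $\Delta$, and $a_l$ is at distance at least $1/2$ from the span of the imposed rows. Hence
$$\|\Delta_{\rm new}\|^2\le\big(1+8\theta^2/|Q|\big)\|\Delta\|^2+8r_l(x')^2.$$
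Since $\theta^2\ln N\to0$, we have $\|\Delta\|\le C(V(x)+\kappa)$ throughout. This justifies each application of Lemma 6(a) and proves the claim. ∎

Write $\operatorname{res}(I,\sigma)=\min_x\|r_I(x)\|$. Call a system $(I,\sigma)$ of equalities *available* if $K$ contains a cold point for it.

**Lemma 8.** Either $K$ contains $x^*$ or $-x^*$, or there is an available system with
$$|I|\ge N+2,\qquad N^{-0.4}\le\operatorname{res}(I,\sigma)\le C\kappa.\tag{11}$$

*Proof:* *Step 1: adding equalities.* By (3), a point of $K$ of least norm lies in every slab. Start there, with $I=\emptyset$ and all rows in $X$.

In each round, apply Lemma 7 and then Lemma 6(c). Convert into an equality every slab of $C_b$ that is tight at $x^{(b)}$, for $b=1,2$. By the optimality conditions, $x^{(1)},x^{(2)}$ remain a nearest pair for the two affine spaces defined by the resulting equalities. With $g=\|x^{(1)}-x^{(2)}\|$, we therefore have
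$$g/8\le\operatorname{res}(I,\sigma)\le V(x^{(1)})\le3g.$$
In particular, $g=0$ if $|I|\le N$.

Continue from $x^{(1)}$ while $X\neq\emptyset$ and either $g\le\kappa$ or $|I|=N+1$. The latter occurs at most once, so $g\le C\kappa$ throughout. On stopping, either (11) holds or $I$ contains all rows.

We may thus assume that the full system is available with $\operatorname{res}<N^{-0.4}$. If $\sigma=\pm\sigma^*$, Lemma 6(c) puts $\pm x^*$ in $K$. Suppose that $\sigma\ne\pm\sigma^*$.

*Step 2: magnifying the residual.* Start at a cold point with $V\le24N^{-0.4}$, and take $J$ from Lemma 4. Apply Lemma 6(c) to the equalities $J^c$. The step lengths and $\|r_{J^c}\|$ stay $O(N^{-0.4})$, while $\|r_J\|$ tends to a limit of at least one. Stop when $\|r_J\|$ first exceeds $\kappa$.

Now project onto the equalities $S\cup J$, using Lemma 6(b). The displacement $e$ has norm $(1+o(1))\kappa$ and is orthogonal to the light rows. At the new point, $\|r_U+A_Ue\|=O(N^{-0.4})$.

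*Step 3: changing one sign.* By (G5), there is a set $U'\subset U$ of at least $c|U|$ rows on which both $\sqrt Na_i^Te/\|e\|$ and $\sigma_\ell\sqrt NG_{i\ell}$ lie in $[1,2]$. Project onto the equalities $T=(S\setminus\{\ell\})\cup U'$. This changes $\sigma_\ell a_\ell^Tx$ by
$$\sigma_\ell G_{\ell T}G_{TT}^{-1}r_T=\sigma_\ell G_{\ell U'}r_{U'}+\sigma_\ell G_{\ell T}(G_{TT}^{-1}-\mathrm{Id})r_T.$$
The first term is at most $-cN^{-0.06}$. The second has size $\lesssim N^{-0.01}N^{-0.01}N^{-0.05}$ by (G1). Since $y_\ell\le2N^{-0.1}$, the sign of row $\ell$ has changed.

Make row $\ell$ exact with its new sign by Lemma 6(a), keeping the other light rows exact. The last three moves have total length $O(\kappa)$, so the new full system is available. By (G2), its least-squares residual lies between $N^{-0.36}$ and $N^{-0.3}$. Thus (11) holds. ∎

### F. Correcting the Signs

**Lemma 9.** If an available system satisfies (11), then $x^*\in K$.

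*Proof:* *Step 1: reduction to the plane.* Let $b_i$, $i\in I$, be the columns of a matrix whose rows form an orthonormal basis of $\ker A_I^T$. Put $\beta=\sum_i\sigma_iy_ib_i$. Then $\|\beta\|=\operatorname{res}(I,\sigma)$, and the possible residual vectors are exactly the solutions of
$$\sum_ir_ib_i=\beta.\tag{12}$$

If the kernel has dimension $k\ge3$, some $b_i\ne0$ has $(b_i^T\beta)^2\le\|b_i\|^2\|\beta\|^2/k$. Deleting that row multiplies $\|\beta\|^2$ by at least $1-1/k$. Repeating, we reach an available system with
$$|I|=N+2,\qquad N^{-0.65}\le\|\beta\|\le C\kappa.$$
Now $\beta\in\mathbb R^2$. Put $b_i=0$ outside $I$, so that (G4) applies. For $i\in I$, general position and (G2) give $0<\|b_i\|\lesssim N^{-1/4}$.

*Step 2: a rule for changing a sign.* Changing $\sigma_j$ replaces $\beta$ by $\beta'=\beta-2y_jv$, where $v=\sigma_jb_j$. We claim that this preserves availability if $\|\beta\|\le N^{-0.039}$ and
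$$\beta'=0\quad\text{or}\quad\angle(\beta',\beta'-\beta)\ge15^\circ.\tag{13}$$

Under (13), there is a unit vector $\xi$ with $\xi^T\beta'\ge0$ and $\angle(\xi,v)\le82.5^\circ$. Put $t=100\|\beta\|/\|v\|$. The vector $w=\beta-tv$ is within $83.1^\circ$ of $-\xi$.

Apply (G4) to the two directions at angle $3^\circ$ from $w$. This gives two clusters of at least $cN$ heavy rows other than $j$, all with $\xi^Tb_i<0$. The vector $w$ is a nonnegative combination of the two cluster sums, with coefficients $O(\|\beta\|/\sqrt N)$.

Let $I'=I\setminus\{j\}$. By (12), there is $z$ such that $r_{I'}(z)$ is nonnegative, is supported on the clusters, and has norm $O(\|\beta\|)$.

Put $\Lambda=N^{-0.038}$. Consider the points of $K$ that satisfy the light equalities of $I'$ and
$$\|r_{I'}\|\le\Lambda,\qquad\sigma_jr_j\le2y_j.$$
This set is nonempty by Lemma 6(c). Choose $x$ in it nearest to $z$.

Suppose that $0\le r_i(x)\le2r_i(z)$ for all $i\in I'$. Then (12) gives
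$$\sigma_jr_j(x)\,\xi^Tv\ge\xi^T\beta\ge2y_j\,\xi^Tv,$$
so $\sigma_jr_j(x)=2y_j$.

Otherwise, some heavy row violates these inequalities. Project onto its equality together with the light equalities of $I'$. This moves strictly closer to $z$, by (4) applied within the affine space of those light equalities.

Next, using the sets $C_1,C_2$ for $I'$, project onto either one as long as its distance exceeds $\Lambda/6$. Since $\operatorname{dist}(z,C_b)=o(\Lambda)$, each such step reduces the squared distance to $z$ by at least $c\Lambda^2$. The procedure therefore stops, and then $\|r_{I'}\|\le\Lambda$ by (10). All step lengths and all intermediate values of $\|r_{I'}\|$ are $O(\Lambda)$, so Lemma 6(b) applies. By the choice of $x$, the quantity $\sigma_jr_j$ must have crossed $2y_j$.

In both cases, $K$ contains a point with the light equalities of $I'$ exact and
$$\|r_{I'}\|=O(\Lambda),\qquad-y_j-O(\Lambda)\le\sigma_ja_j^Tx\le-y_j.$$
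If $j$ is light, make it exact by Lemma 6(a). The resulting point is cold for the new signs, which proves the claim.

*Step 3: removing the angle condition.* Suppose that $N^{-0.7}\le\|\beta\|\le\frac12N^{-0.039}$. By (G4), at least $cN^{0.75}$ helpers have increments $-2\sigma_iy_ib_i$ within $0.6^\circ$ of one direction perpendicular to $\beta$. Each increment has length of order $N^{-0.75}$.

Change their signs one by one until the displacement reaches $\|\beta\|$. Condition (13) holds along this path, and also along its reverse. This *side move* turns $\beta$ by $45^\circ\pm1^\circ$ and multiplies its norm by a factor between $1.4$ and $1.5$.

If also $\|\beta\|\ge N^{-0.2}$, every single increment is $o(\|\beta\|)$, and any sign $\sigma_j$ can be changed. If its increment makes an angle of at least $20^\circ$ with $\beta$, use (13) directly. Otherwise, make a side move avoiding $j$, change $\sigma_j$, and undo the side move.

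*Step 4: reaching the true signs.* Use side moves to arrange that $N^{-0.15}\le\|\beta\|\le C\kappa$. By (G4), choose a set $Q$ of $\lceil N^{0.4}\rceil$ heavy rows whose vectors $u_ib_i$ lie within $0.6^\circ$ of one direction perpendicular to $\beta$.

Let $\tau$ differ from $\sigma^*$ exactly on $Q$. Since $\sum_iu_ib_i=0$, the vector associated with $\tau$ is
$$\beta_\tau=-2\sum_{i\in Q}u_ib_i,\qquad N^{-0.13}\le\|\beta_\tau\|\le N^{-0.09}.$$
The segment from $\beta$ to $\beta_\tau$ stays at distance at least $\frac12N^{-0.15}$ from the origin.

The planar Steinitz lemma [16] states that vectors of norm at most one with sum zero can be ordered so that all partial sums have norm at most two. Apply it to the increments leading from $\sigma$ to $\tau$, after subtracting their mean. In the resulting order, $\beta$ stays within $\lesssim N^{-1/4}$ of the segment. By Step 3, $\tau$ is available.

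Finally, correct the signs in $Q$ in any order. Each new value of $\beta$ is zero or is almost opposite to the increment, so (13) holds. Thus $\sigma^*$ is available. Its equalities have the unique solution $x^*$, and Lemma 6(c) gives $x^*\in K$. ∎

*Proof of Proposition 2(b):* On the event of Section III-C, Lemmas 8 and 9 show that every closed class contains $x^*$ or $-x^*$. Apply Proposition 1 to the original system. ∎

## IV. Conclusions

With reused Gaussian measurements, randomized iterative projections become globally convergent at $M-N\sim\sqrt{2N/\log_2N}$. Between $N+1$ and this threshold, the signal is identifiable, but some false sign patterns are so nearly consistent that no sequence of projections can leave them. Above the threshold, badly conditioned subsystems give an exit from every such pattern.

We have not determined the time needed to escape, or the probability of entering a trap from a random start. The complex case is also open, since our arguments rely on the phases being discrete.

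## References

[1] G. Li, Y. Gu, and Y. M. Lu, "Phase retrieval using iterative projections: Dynamics in the large systems limit," *Allerton Conference*, 2015.

[2] K. Wei, "Solving systems of phaseless equations via Kaczmarz methods: A proof of concept study," arXiv:1502.01822.

[3] H. Jeong and C. S. Güntürk, "Convergence of the randomized Kaczmarz method for phase retrieval," arXiv:1706.10291.

[4] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," arXiv:1706.09993.

[5] Y. S. Tan and R. Vershynin, "Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval," *J. Mach. Learn. Res.*, vol. 24, 2023.

[6] M. Fickus, D. G. Mixon, A. A. Nelson, and Y. Wang, "Phase retrieval from very few measurements," *Linear Algebra Appl.*, vol. 449, 2014.

[7] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," arXiv:1910.13972.

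[8] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249.

[9] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[10] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *J. Math. Anal. Appl.*, vol. 350, 2009.

[11] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516.

[12] R. K. Meany, "A matrix inequality," *SIAM J. Numer. Anal.*, vol. 6, 1969.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[14] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

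[15] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[16] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, vol. 14, 1980.
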